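# Black-box Temporal Graph Neural Networks Have a Canonical Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation-based explainers try to infer how a Temporal Graph Neural Network (TGNN) computes from its predictions alone. Vu and Thai showed by examples that changing features and deleting edges can leave the internal computation undetermined. Is this a limit of black-box access itself? For networks that sum messages computed by the sender, we determine exactly which messages black-box access reveals. We prove that (i) every continuous network has a Canonical Model, determined by its predictions on weighted undirected trees, whose messages at every layer and time step are fixed linear functions of the messages of *every* equivalent network, whatever its width, depth or activations; (ii) for analytic networks, two exact queries on graphs of polynomial size read these messages at all nodes, up to a linear change of coordinates and to any desired accuracy; and (iii) for analytic networks, the linear relation survives approximate agreement, with a constant independent of the competing network. We also give versions for unweighted graphs, and counterexamples for smaller classes of perturbations.

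## 1 Introduction

Graph Neural Networks (GNNs) and TGNNs compute by passing messages along edges. An explanation that names the nodes or paths behind a prediction therefore makes a claim about these messages. Black-box explainers must support such a claim using only responses to perturbed inputs.

Vu and Thai (2022) asked what this lack of internal access costs. For node, edge, and node-and-edge perturbations, they constructed pairs of TGNNs with identical responses and different internal computations. Their examples leave the general question open: *what must all networks with the same predictions have in common internally?* One might expect very little, since a competing network can be wider, deeper, and free to recode its states nonlinearly.

We show that they have a complete working network in common, provided that the explainer may add nodes and weighted edges. Specifically:

- Every continuous TGNN with sender-computed messages and sum aggregation has a **Canonical Model** with the same predictions. Its messages are linear functions of the current and earlier messages of every equivalent network. They span exactly the messages common to all equivalent networks. No genericity or minimality is assumed (Theorem 1).
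- For analytic networks, **two queries** with random probes read the canonical messages of every node, layer and time step (Theorem 2).
- Any network that matches an analytic network within $\eta$ on these probes contains its canonical messages linearly, within $O(\eta)$ (Theorem 3).
- Edge weights are unnecessary for mean aggregation. Under a nondegeneracy condition, they are also unnecessary for analytic networks with sum aggregation on directed graphs (Theorems 4 and 5).

For a standard recurrent graph network with invertible neighbor weights, the canonical messages are all of the transmitted hidden states. One scalar prediction per node thus determines the hidden representations at every depth.

Sects. 2 and 3 give related works and preliminaries. Sect. 4 constructs the Canonical Model, and Sect. 5 shows how to read it. Sect. 6 treats unweighted graphs, and Sect. 7 gives the counterexamples. Sect. 8 discusses implications and limitations.

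## 2 Related Works

Our starting point is the negative result of Vu and Thai (2022). Explainers such as GNNExplainer (Ying et al. 2019) already use fractional edge weights, but on existing edges only. Recent temporal explainers (Liu et al. 2026; Xiong et al. 2026) study attribution in a given network. Outside graph learning, Méloux et al. (2025) and He et al. (2026) document failures of mechanistic identifiability.

The closest positive results recover parameters within a fixed family under nondegeneracy conditions (Albertini and Sontag 1993; Fefferman 1994), or identify the last layer up to a linear map (Roeder, Metz, and Kingma 2021; Carlini et al. 2024). Extraction attacks on GNNs train a surrogate and evaluate it empirically (DeFazio and Ramesh 2019; Podhajski et al. 2025). Weighted virtual nodes have been used to degrade predictions (Kohli and Sikdar 2026). We know of no earlier theorem that linearly identifies the messages of all layers against arbitrary continuous competitors.

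Several of our ideas have classical sources. Theorem 1 is an analogue of minimal realization for linear systems and weighted automata (Kalman 1963; Schützenberger 1961), although here the updates are nonlinear. Lemma 2 adapts the intersection property behind the central subspace in regression (Cook 1998). Lemma 3 parallels nonlinear observability (Hermann and Krener 1977). We treat neighborhoods as measures, as in Böker et al. (2023), and test a function by attaching graphs, as with connection matrices (Freedman, Lovász, and Schrijver 2007). Lemma 5 is an elementary case of a known fact about sums of continua (Banakh, Jabłońska, and Jabłoński 2019).

## 3 Preliminaries

**Notation.** An input $(X,A)$ consists of node features and a matrix $A\in[0,\infty)^{n\times n}$, for any $n$. Node $v$ receives from $u$ with weight $A_{vu}$. The input is *undirected* if $A$ is symmetric with zero diagonal, and *unweighted* if its entries are $0$ or $1$. A *rooted input* is a triple $\tau=(X,A,v)$, and $\mathcal T$ is the set of rooted inputs. Vector norms are maximum norms unless marked otherwise.

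**Temporal Graph Neural Networks.** We unroll all layers of all time steps into $K$ rounds. Node $v$ has features $x_v=(x_v^0,\dots,x_v^K)$ in a Euclidean space $\mathcal X$. Starting from $h_v^0=\mathrm{UPD}_0(x_v^0)$, round $k$ computes

$$
\begin{aligned}
m_v^k&=\mathrm{MSG}_k(h_v^{k-1})\in\mathbb R^{W_k}, & a_v^k&=\sum_u A_{vu}m_u^k,\\
h_v^k&=\mathrm{UPD}_k(h_v^{k-1},a_v^k,x_v^k), & y_v^k&=\mathrm{READOUT}_k(h_v^k).
\end{aligned}\tag{1}
$$

The state $h_v$ includes the temporal memory. Any feature, message or output block may be empty. Static GNNs are thus included, and networks of different depths can be put on a common schedule by inserting idle rounds. We write $N$ for the total message width $\sum_kW_k$.

A *scheme* is a system (1) with arbitrary maps between Euclidean spaces. A *model* is a scheme with continuous maps. A model is *analytic* if its maps are real analytic near every argument that occurs on some input.

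Models include GIN, GCN and T-GCN with any continuous activations. For degree normalization, one extra round with message $1$ tells each node its degree. The constructions of Vu and Thai are also models, once node labels are supplied as features.

Stacking the rounds and eliminating $h_v$ gives

$$m_v=\Theta(x_v,a_v),\qquad y_v=\Gamma(x_v,a_v).$$

The blocks $\Theta^{k+1}$ and $\Gamma^k$ depend only on $x^{\le k}$ and $a^{\le k}$. We write $m(\tau)$ and $y(\tau)$ for the values at the root of $\tau$, with a subscript naming the network when needed.

**The Class of Explainers.** An explainer may change features, add nodes and choose edge weights. It observes only the outputs $y$. The matrix $A$ is always the same in all rounds.

## 4 Identifiable Proof for Message-passing Networks

An Unidentifiable Proof, in the sense of Vu and Thai, exhibits two networks that respond alike. For the opposite conclusion, we construct an object from the responses alone and locate it inside every network that gives those responses. The key step is that each quantity computed at a node has a unique smallest set of requirements from the neighbors.

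### 4.1 The Node Functions

Let $\mathcal F$ be the linear span of all message and output coordinates of all models on the given schedule, viewed as functions $\mathcal T\to\mathbb R$. We call its elements *node functions*.

**Lemma 1.** *A node function that vanishes at the root of every undirected tree with weights in $[0,1]$ vanishes on $\mathcal T$ (Proof in Appx. A).*

For a finitely supported $\mu:\mathcal T\to\mathbb R$, put $\langle\mu,g\rangle=\sum_\tau\mu(\tau)g(\tau)$. If $\mu\ge0$, define the rooted input $[x;\mu]$ as follows. Take disjoint copies of the inputs in the support of $\mu$. Add a new root with features $x$ that receives from the root of each $\tau$ with weight $\mu(\tau)$ and sends to nobody. In every scheme,

$$m([x;\mu])=\Theta(x,\langle\mu,m\rangle),\qquad y([x;\mu])=\Gamma(x,\langle\mu,m\rangle).\tag{2}$$

For $f\in\mathcal F$, the value $f([x;\mu])$ is therefore continuous in the weights of $\mu$ on any fixed finite set.

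Given $\tau=(X,A,v)$, let $\mu_\tau$ put weight $A_{vu}$ on $(X,A,u)$. Then

$$f(\tau)=f([x_v;\mu_\tau])\qquad(f\in\mathcal F).\tag{3}$$

A finite-dimensional subspace $U\subseteq\mathcal F$ *supports* $f$ if, for every $x$,

$$f([x;\mu])=f([x;\mu'])\quad\text{whenever }\langle\mu-\mu',g\rangle=0\text{ for all }g\in U.$$

In words, a node can compute $f$ from its own features if its neighbors send a basis of $U$.

**Lemma 2.** *If $U$ and $U'$ support $f\in\mathcal F$, so does $U\cap U'$ (Proof in Appx. B).*

By (2), every finite-dimensional $V\subseteq\mathcal F$ has a subspace supporting all of its members. By Lemma 2, one of least dimension is contained in all the others. We denote it by $D(V)$.

### 4.2 The Canonical Model

Fix a model $\Phi$, and let $Y_k$ be the span of the coordinates of its output $y^k$. Working backward in time, define

$$R_{K+1}=0,\qquad R_k=D(Y_k+R_{k+1}),\qquad V_k=R_1+\dots+R_k,\tag{4}$$

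with $V_0=0$. The space $R_k$ is what a node must have received by round $k$ to produce its output and what its neighbors require next.

Let $s^k$ list a basis of a complement of $V_{k-1}$ in $V_k$. We call $s^1,\dots,s^K$ the *canonical messages*. Apart from the choice of bases, they depend only on the outputs of $\Phi$.

### 4.3 The Identifiable Proof

A *twin* of $\Phi$ is a scheme whose message and output coordinates are node functions, and whose outputs equal those of $\Phi$ at the root of every undirected tree with weights in $[0,1]$. The first condition holds automatically for models. Let $M_k(\Psi)$ be the span of the coordinates of $m_\Psi^1,\dots,m_\Psi^k$.

**Theorem 1.** *For every model $\Phi$:*

1. *There is a scheme $\mathcal I(\Phi)$, the Canonical Model, that sends $s^k$ in round $k$ and has the same outputs as $\Phi$ on every input.*
2. *For every twin $\Psi$ there are constant matrices $\Lambda_{kj}$ such that*
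$$s^k(\tau)=\sum_{j\le k}\Lambda_{kj}\,m_\Psi^j(\tau)\qquad\text{for all }k\text{ and all }\tau\in\mathcal T.\tag{5}$$
3. *$V_k=\bigcap_\Psi M_k(\Psi)$, where $\Psi$ ranges over the twins. Every twin sends at least $\dim V_k$ numbers in its first $k$ rounds. If equality holds for all $k$, the block triangular matrix $\Lambda$ is invertible.*

*Proof.* Let $\Psi$ be a twin. By Lemma 1, its outputs equal those of $\Phi$ on all of $\mathcal T$. By (2), $M_k(\Psi)$ supports $Y_k$ and, for $k<K$, also $M_{k+1}(\Psi)$. Downward induction in (4) gives $R_k\subseteq M_k(\Psi)$. Hence $V_k\subseteq M_k(\Psi)$, which is part 2.

For part 1, note that $R_1\subseteq M_1(\Phi)$ is supported by the zero space, and that $R_j$ supports $R_{j+1}$. So $V_k$ supports $V_{k+1}$ for $0\le k<K$. It also supports $Y_k$ for $k\ge1$.

Let $f$ be a coordinate of $s^{k+1}$ or $y^k$. For fixed $x$, the value $f([x;\mu])$ depends only on $\langle\mu,s^{\le k}\rangle$. For fixed $\mu$, it depends only on $x^{\le k}$, because $f$ lies in $M_{k+1}(\Phi)$ or $Y_k$. By (3), $f(X,A,v)$ is therefore a function of

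$$\Big(x_v^{\le k},\ \sum_uA_{vu}\,s^{\le k}(X,A,u)\Big).$$

Let $\mathcal I(\Phi)$ store all features and aggregates received so far. Use these functions as its message and output maps, extended by zero to arguments that never occur. Induction on $k$ shows that it sends $s^k$ and outputs $y^k$.

Finally, $\mathcal I(\Phi)$ is itself a twin, with $M_k=V_k$. This proves the intersection formula. The width bound follows from $V_k\subseteq M_k(\Psi)$. In the case of equality, $m_\Psi^{\le k}$ and $s^{\le k}$ are two bases of $V_k$ for each $k$. ∎

The map $\Lambda$ also respects the computation. For $a=\langle\mu,m_\Psi\rangle$,

$$\Lambda\,\Theta_\Psi(x,a)=\Theta_{\mathcal I}(x,\Lambda a),$$

since both sides equal $s([x;\mu])$.

The theorem decides which claims about information flow the predictions justify. A change of input alters what $v$ sends by round $k$ *in every twin* if and only if it alters $s^{\le k}$ at $v$.

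The next result shows that the Canonical Model often retains every message.

**Proposition 1.** *Suppose that the maps of $\Phi$ are analytic everywhere, that all $W_k$ equal $W$, and that:*

1. *the constant $1$ and the coordinates of $m^1$ are linearly independent;*
2. *for each $k<K$, the matrix $\partial\Theta^{k+1}/\partial a^k$ is invertible somewhere;*
3. *the rows of $\partial\Gamma^K/\partial a^K$, taken over all points, span $\mathbb R^W$.*

*Then $V_k=M_k(\Phi)$ and $\dim V_k=kW$ for all $k$ (Proof in Appx. H).*

For example, take $h^0=x^0$, $m^k=h^{k-1}$, and

$$h^k=\tanh(U_kh^{k-1}+B_ka^k+Q_kx^k+b_k),\qquad y^K=c^\top h^K.$$

The conditions hold whenever every $B_k$ is invertible and $c$ has no zero entry. For the third, varying only the $i$-th final preactivation changes the gradient by a nonzero multiple of row $i$ of $B_K$. Thus every network with the same scalar predictions transmits all of $h^0,\dots,h^{K-1}$ in linearly decodable form.

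## 5 Identifiable Proof for Probe-perturbation

Theorem 1 uses infinitely many responses. We now show that an analytic model can be read with two queries, given only its schedule and an upper bound $N$ on its total message width.

We use the following *identity principle*. If a function is analytic near every point of a convex set and is not identically zero there, then its zeros in that set have measure zero in the affine hull.

**The Canonical Messages.** Let $S$ be the span of the vectors $m(\tau)$, and let $\mathcal C=\{\langle\mu,m\rangle:\mu\ge0\}$. This convex cone has nonempty interior in $S$. We identify $M_K(\Phi)$ with the dual of $S$ through $\ell\mapsto\ell\circ m$. For $p=(x,a)\in\mathcal X\times\mathcal C$, put

$$J(p)=\partial_a\Theta(p),\qquad C_t(p)=\partial_a\Gamma^t(p).$$

**Lemma 3.** *The space $V_k$ is spanned by the restrictions to $S$ of the rows of*

$$C_t(p_0)J(p_1)\cdots J(p_j),\qquad j\ge0,\quad t-j\le k,\quad p_i\in\mathcal X\times\mathcal C.\tag{6}$$

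*These products vanish when $j\ge t$ (Proof in Appx. C).*

**Lemma 4.** *As the features and weights of an undirected graph on $NK+1$ nodes vary, the pair $p_v=(x_v,a_v)$ at a fixed node covers a nonempty open subset of $\mathcal X\times S$ (Proof in Appx. D).*

**The Probes.** A *probe* consists of $K$ disjoint cliques of $NK+1$ nodes. One node of each clique lies on an undirected path $v_0,\dots,v_{K-1}$. Let $\theta$ collect its features and edge weights. We draw $N$ probes $\theta_1,\dots,\theta_N$, with all entries independent and uniform on $[0,1]$.

Let $G_{t,j}(\theta,b)$ be the output $y^t$ at $v_0$ when a vector $b$ is added to the stacked aggregate of $v_j$. Every $b\in\mathcal C$ can be supplied by actual incoming edges, so $G_{t,j}$ is analytic near such arguments. Define the *readings*

$$r_{i,t,j}(\tau)=\partial_bG_{t,j}(\theta_i,0)\,m(\tau).$$

**The Queries.** Let $(X,A)$ be the input to be explained, with $n$ nodes. For each node $u$ and each pair $(i,j)$, take a fresh copy of probe $i$. Join its node $v_j$ to $u$ by an undirected edge of weight $\varepsilon$. The resulting graph has $O(nN^2K^3)$ nodes. Query it once with $\varepsilon>0$ and once with $\varepsilon=0$.

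**Theorem 2.** *Let $\Phi$ be analytic.*

1. *With probability one, for every $k$, the coordinates of the readings with $t-j\le k$ span exactly $V_k$. Equivalently, these readings equal $P_ks^{\le k}(\tau)$ for an injective matrix $P_k$ independent of $\tau$.*
2. *The differences between the two responses at the nodes $v_0$, divided by $\varepsilon$, equal all the readings at all nodes of $(X,A)$, up to $O(\varepsilon)$.*

*Proof.* For part 2, let $m_u(\varepsilon)$ be the message vector of $u$ in the queried graph. Analyticity gives $m_u(\varepsilon)=m(X,A,u)+O(\varepsilon)$. The attached probe outputs $G_{t,j}(\theta_i,\varepsilon m_u(\varepsilon))$, and the claim follows by Taylor expansion.

For part 1, differentiate the equations of the probe with respect to $b$, in a direction $z\in S$:

$$\dot a_w=\sum_{w'}A_{ww'}J(p_{w'})\dot a_{w'}+\mathbf 1[w=v_j]\,z.$$

Any product of $K$ matrices $J$ vanishes. Repeated substitution therefore gives the finite sum

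$$\partial_bG_{t,j}\,z=\sum_{v_0=w_0,\dots,w_l=v_j}\Big(\prod_{i=1}^lA_{w_{i-1}w_i}\Big)\,C_t(p_{w_0})J(p_{w_1})\cdots J(p_{w_l})\,z\tag{7}$$

over walks in the probe. Each walk has length $l\ge j$. By Lemma 3, the rows of $\partial_bG_{t,j}$ lie in $V_k$ whenever $t-j\le k$. This holds at every $b\in\mathcal C$.

Conversely, let $z\in S$ be a vector not annihilated by $V_k$. Among the pairs with $t-j\le k$ for which

$$H(p_0,\dots,p_j)=C_t(p_0)J(p_1)\cdots J(p_j)\,z$$

is not identically zero, choose one with $j$ largest. Then $j\le K-1$, and all walks longer than $j$ contribute zero to (7). The only walk of length $j$ is the path. Hence $\partial_bG_{t,j}(\theta,0)z$ equals $H(p_{v_0},\dots,p_{v_j})$ times the product of the first $j$ path weights.

Set all path weights to zero. The cliques are then disconnected. By Lemma 4, $(p_{v_0},\dots,p_{v_j})$ covers an open subset of $(\mathcal X\times S)^{j+1}$, on which $H$ cannot vanish identically. So neither of the two factors is identically zero as a function of $\theta$. By the identity principle, their product is nonzero for almost every $\theta$.

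Now expose the probes one at a time. Suppose the rows with $t-j\le k$ obtained so far span a proper subspace of $V_k$. Choose $z\in S$ annihilated by that subspace but not by $V_k$. Almost surely, the next probe has such a row that does not annihilate $z$, so the dimension grows. Since $\dim V_k\le N$, the $N$ probes suffice for every $k$. ∎

Among analytic models, arbitrarily small perturbations on the original node set already determine the Canonical Model.

**Corollary 1.** *Let $\Phi$ and $\Psi$ be analytic, each with total message width at most $N$, and let $n\ge2NK+1$. If they agree on a neighborhood of one point in the space of undirected $n$-node inputs, then they agree on all inputs of all sizes.*

*Proof.* By the identity principle, they agree on all undirected $n$-node inputs. Run them side by side as one model of width at most $2N$, and apply Lemma 4 with any extra nodes isolated. The difference of their output maps vanishes on an open subset of the joint model's $\mathcal X\times\mathcal C$, hence on all of it. ∎

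**Approximate Agreement.** Fix probes satisfying part 1 of Theorem 2, and a set $\mathcal B\subseteq\mathcal T$ on which $\|m_\Phi\|\le\beta$, where $\beta>0$. A *test* is one of these probes in which one path node also receives directed edges, of total weight at most $1$, from the roots of finitely many members of $\mathcal B$.

**Theorem 3.** *There is a constant $c$, depending only on the analytic model $\Phi$, the bases $s^k$, the probes and $\beta$, with the following property. If any scheme $\Psi$ agrees with $\Phi$ within $\eta$ at $v_0$ in every test, then there are matrices $\Lambda_{kj}$ with*

$$\Big\|s^k(\tau)-\sum_{j\le k}\Lambda_{kj}m_\Psi^j(\tau)\Big\|\le c\,\eta\qquad\text{for all }k\text{ and all }\tau\in\mathcal B$$

*(Proof in Appx. E).*

The scheme $\Psi$ need not be continuous, and $c$ does not depend on its width.

## 6 Identifiable Proof for Unweighted Graphs

Some interfaces accept only $0/1$ adjacency matrices, as in Vu and Thai's formulation. Copies of nodes can then take over the role of weights.

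**Mean Aggregation.** Replace $a_v^k$ in (1) by $\sum_uA_{vu}m_u^k/\sum_uA_{vu}$, and consider inputs whose row sums are positive.

**Theorem 4.** *Every continuous mean-aggregation model $\Phi$ has a mean-aggregation scheme with the same outputs and the following property. If a continuous mean-aggregation model $\Psi$ agrees with $\Phi$ on all unweighted undirected trees with at least one edge, then the round-$k$ messages of that scheme are fixed affine functions of $m_\Psi^{\le k}$ on all inputs (Proof in Appx. F).*

**Sum Aggregation.** For a model (1), let $E$ be the span of the differences $m(X,A,v)-m(X',A,v)$ with $A$ unweighted. Call the model *feature-driven* if $E=\mathbb R^N$, where $N=\sum_kW_k$. This says that no nontrivial combination of message coordinates depends on the unweighted graph alone. The models of Proposition 1 are feature-driven (Appx. H).

**Lemma 5.** *Every model has a finite list of rooted unweighted graphs such that, as their features vary, the sum of their message vectors covers a nonempty open subset of a translate of $E$ (Proof in Appx. G).*

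**Theorem 5.** *Let $\Phi$ be analytic and feature-driven. If a model $\Psi$ agrees with $\Phi$ on all unweighted directed inputs, then on those inputs*

$$s^k(X,A,v)=\sum_{j\le k}\Lambda_{kj}m_\Psi^j(X,A,v)+o^k(A,v),$$

*where the matrices are constant and the offset $o^k$ does not depend on the features.*

*Proof.* Run the two models side by side, and let $\widehat E$ be the space of differences of $(m_\Phi,m_\Psi)$. Lemma 5 gives a list of graphs whose summed messages cover an open subset $O$ of a translate of $\widehat E$. Since $\Phi$ is feature-driven, $O$ projects onto an open subset of $\mathbb R^N$.

Form a directed path $v_0\leftarrow\dots\leftarrow v_j$, and let each $v_i$ also receive from its own copy of the list. Write $(b_i,b_i')\in O$ for the sum that this copy supplies. In $\Phi$,

$$a_{v_j}=b_j,\qquad a_{v_i}=b_i+\Theta(p_{v_{i+1}})\quad(i<j).$$

This change of variables is triangular with identity diagonal. So $(p_{v_0},\dots,p_{v_j})$ covers an open set.

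Take $(z,z')\in\widehat E$ with $z'^{\le k}=0$. By changing features, move $(b_j,b_j')$ a little in this direction. In $\Psi$, the state of $v_j$ is unchanged through round $k$, so the outputs of $v_0$ are unchanged through round $k+j$. The same must hold for the outputs in $\Phi$. Differentiating gives

$$C_t(p_{v_0})J(p_{v_1})\cdots J(p_{v_j})\,z=0\qquad(t-j\le k).$$

By the identity principle and Lemma 3, $V_k$ annihilates $z$.

Thus, for $\ell\in V_k$, the functional $(z,z')\mapsto\ell z$ on $\widehat E$ vanishes whenever $z'^{\le k}=0$. It therefore equals $\ell'z'^{\le k}$ for some linear $\ell'$. By the definition of $\widehat E$, the function $\ell m_\Phi-\ell'm_\Psi^{\le k}$ does not depend on $X$. ∎

## 7 Unidentifiable Proof for Smaller Perturbation Classes

The following examples show that the queries above cannot simply be restricted further.

**Proposition 2.**

1. *For every $\Delta$, there are two one-round models that agree on all inputs with in-degree at most $\Delta$ and weights in $[0,1]$, whose outputs depend on the neighbors, and whose message spaces intersect only in $0$.*
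2. *Theorem 5 is false if "directed" is replaced by "undirected".*

*Proof.* For part 1, let $\xi=1/(1+e^{-x})$. The model $\Phi$ sends $e^\xi$ and outputs its aggregate. The model $\Psi$ sends $(1,\xi,\dots,\xi^{2\Delta-1})$, the power-sum encoding used by Zaheer et al. (2017).

By the Vandermonde determinant, these moments determine any measure with at most $\Delta$ atoms. Hence they determine $\sum_uA_{vu}e^{\xi_u}$. The weights and atoms lie in a compact cube, so this dependence is continuous on the compact set of moments. The Tietze theorem extends it to a continuous readout. However, no nonzero multiple of $e^\xi$ is a polynomial in $\xi$.

For part 2, let $\Phi$ send $x$, $Ax$ and $A^2x$ in three rounds, and output $A^3x$. Proposition 1 applies, so $\Phi$ is feature-driven and $A^2x\in V_3$. Let $d=A\mathbf 1$ and $\chi_v=\max\{0,1-|(Ad)_v-1|\}$. On unweighted undirected graphs, $\chi_v$ indicates whether $v$ belongs to an isolated edge.

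Let $\Psi$ send $(x,1)$, then $(Ax,d)$, then $(1-\chi)A^2x$, with products taken nodewise. It outputs its last aggregate plus $\chi Ax$. This equals $A^3x$, because $A^3x=Ax$ on an isolated edge.

At an endpoint of a three-node path, $x$, $Ax$ and $A^2x$ are independent linear functions of the features. A decoder of $A^2x$ must therefore give these three messages the coefficients $0,0,1$. On an isolated edge, that decoder returns a constant, whereas $A^2x=x$. ∎

## 8 Discussion and Conclusion

For networks of the form (1), the predictions determine a complete message-passing mechanism, and every equivalent network contains it linearly. Among messages, they leave open only which superfluous ones are sent, whether some are sent early, and a causal linear change of coordinates.

**How does this fit with the results of Vu and Thai?** Their explainers never increase a degree, so part 1 of Proposition 2 applies to all three of their classes. Their third example places a running maximum either at the source or at the target. With two sources, these placements compute $\sum_u\max_tx_u^t$ and $\max_t\sum_ux_u^t$, which differ. A running *sum* can be moved across an edge undetected, and this is an instance of the triangular matrix in (5).

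**Is temporal perturbation needed?** Vu and Thai suggested varying the edges over time. None of our results uses this. A fixed adjacency matrix suffices to identify the canonical messages up to a causal linear filter.

**Does Theorem 2 hold for ReLU networks?** Theorems 1 and 4 do, but no finite set of queries works for all ReLU networks. The messages $0$ and $\mathrm{ReLU}(x-B)$ agree whenever the queried features are below $B$. This is the threshold device used by Vu and Thai.

**What is not covered?** We do not treat max aggregation or messages that depend on the receiver, such as attention. For the latter, a constant decoder is impossible in general, since the message $x_u$ can be replaced by $e^{x_v}x_u$ and rescaled after summation. We do not claim that the maps of $\mathcal I(\Phi)$ are continuous, although its messages are continuous in the input. Finally, we give no bound on the conditioning of $P_k$ or on $c$. Theorem 2 bounds the number and size of the queries, but not the output precision they require.

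## Technical Appendix

**Appendix Outline.** Appendices A–D prove Lemmas 1–4. Appendices E and F prove Theorems 3 and 4. Appendix G proves Lemma 5, and Appendix H proves Proposition 1.

### A Proof of Lemma 1

Unroll $\tau=(X,A,v)$ into a directed tree $(\tilde X,\tilde A)$ of depth $K$. Its nodes are the sequences $(v=u_0,\dots,u_j)$ with $j\le K$. Such a node has the features of $u_j$, and receives from its child $(u_0,\dots,u_{j+1})$ with weight $A_{u_ju_{j+1}}$. We discard branches of weight zero. By induction on $k$, a node at depth $j\le K-k$ has the same state $h^k$ as $u_j$. So the root has the messages and outputs of $\tau$.

Build an undirected tree $\tau_q$ from the root downward. Replace each child of weight $w$ by $q$ copies, each joined to its parent by an undirected edge of weight $w/q$, and repeat inside every copy.

A copy of a node receives total weight $w$ from the copies of a child of weight $w$. It receives $1/q$ times its own original weight from its parent. By induction on the rounds, all copies of a node have the state that this node has on the input $(\tilde X,\tilde A+\tilde A^\top/q)$.

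In every model, the states are continuous in the adjacency matrix. Hence $f(\tau_q)\to f(\tau)$ for all $f\in\mathcal F$. For large $q$, the weights of $\tau_q$ lie in $[0,1]$. ∎

### B Proof of Lemma 2

Suppose that $\lambda=\mu'-\mu$ annihilates $U\cap U'$. There is then a well-defined linear functional on $U+U'$ that is zero on $U$ and equals $\langle\lambda,\cdot\rangle$ on $U'$. Point evaluations span the dual of any finite-dimensional space of functions, so this functional is represented by a finitely supported $\alpha$. Thus $\alpha$ annihilates $U$, and $\lambda-\alpha$ annihilates $U'$.

Let $Q$ be a finite set containing the supports of $\mu,\mu'$ and $\alpha$. Fix $\delta>0$ and a positive integer $q\ge\|\alpha\|/\delta$. Put

$$\nu_i=\mu+\tfrac iq\lambda+\delta\mathbf 1_Q\qquad(0\le i\le q).$$

Each $\nu_i$ is at least $\delta$ on $Q$, so $\nu_i+\alpha/q\ge0$. Using first $U$ and then $U'$,

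$$f([x;\nu_i])=f([x;\nu_i+\alpha/q])=f([x;\nu_{i+1}])\qquad(i<q).$$

Hence $f([x;\mu+\delta\mathbf 1_Q])=f([x;\mu'+\delta\mathbf 1_Q])$. Let $\delta\to0$ and use continuity. ∎

### C Proof of Lemma 3

By (2), $\Theta$ maps $\mathcal X\times\mathcal C$ into $S$. So $J(p)S\subseteq S$ at interior points, and at all points by continuity.

Suppose that $f([x;\mu])=\rho(x,\langle\mu,m\rangle)$ with $\rho$ analytic. Let $U\subseteq M_K(\Phi)$ be the span of the functionals $\partial_a\rho(p)|_S$ over $p\in\mathcal X\times\mathcal C$. We claim that $D(\mathbb Rf)=U$.

If $\mu-\mu'$ annihilates $U$, then $\rho(x,\cdot)$ has zero derivative along the segment from $\langle\mu,m\rangle$ to $\langle\mu',m\rangle$. So $U$ supports $f$, and $D(\mathbb Rf)\subseteq U$.

Conversely, let $z\in S$ be annihilated by $D(\mathbb Rf)$. For $a$ interior to $\mathcal C$ and small $\varepsilon$, write $a=\langle\mu,m\rangle$ and $a+\varepsilon z=\langle\mu',m\rangle$ with $\mu,\mu'\ge0$. Then $\mu'-\mu$ annihilates $D(\mathbb Rf)$, so $\rho(x,a+\varepsilon z)=\rho(x,a)$. Thus $\partial_a\rho(p)z=0$ at interior points, and everywhere by continuity. Hence $U$ annihilates $z$, which proves the claim.

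It follows that $D(Y_t)$ is spanned by the rows of the matrices $C_t(p)$. For $V\subseteq M_K(\Phi)$, the space $D(V)$ is spanned by the functionals $\ell J(p)$ with $\ell\in V$. Since $D$ is additive over sums of subspaces, (4) shows that $R_k$ is spanned by the rows in (6) with $t-j=k$.

Finally, $C_t$ involves only the first $t$ blocks, and $J$ is strictly block lower triangular. The product therefore involves only the first $t-j$ blocks, and vanishes if $j\ge t$. Summing $R_1,\dots,R_k$ proves the lemma. ∎

### D Proof of Lemma 4

Let $S_k$ and $\mathcal C_k$ be the projections of $S$ and $\mathcal C$ to the first $k$ blocks. We construct undirected graphs $G_k$, with at most $Nk$ nodes, whose vectors $m_u^{\le k}$ span $S_k$. Take $G_0$ to be empty.

Given $G_k$, add $q$ new nodes with features $x_i$, and join new node $i$ to old node $u$ with weight $w_{iu}$. Consider the map

$$(x,w)\longmapsto(x_i,a_i^{\le k})_{i\le q}\in(\mathcal X\times S_k)^q.$$

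At $w=0$, the derivative of $a_i^{\le k}$ in $w_{iu}$ is the vector $m_u^{\le k}$ of $G_k$. Its derivatives in all other variables vanish. So the derivative of the map is onto at $w=0$, and hence at some nearby positive $w$. By the submersion theorem, the image contains a product $O_1\times\dots\times O_q$ of nonempty open sets.

Let $k<K$. The function $\Theta^{\le k+1}$ depends only on $(x,a^{\le k})$. A linear functional that annihilates its values on $O_i$ annihilates its values on $\mathcal X\times\mathcal C_k$, by the identity principle. These include every $m^{\le k+1}(\tau)$. So the values on each $O_i$ span $S_{k+1}$.

Take $q=\dim S_{k+1}\le N$. Choose points of $O_1,\dots,O_q$ successively so that their values are independent. Parameters realizing these points define $G_{k+1}$.

Finally, apply the submersion argument to $G_K$ with $q=1$. Add isolated nodes to reach $NK+1$ nodes. ∎

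### E Proof of Theorem 3

Fix $k$ with $V_k\ne0$. Stack the functions $G_{t,j}(\theta_i,\cdot)$ with $t-j\le k$ into one function $G$. Let $\pi$ be the surjective linear map on $S$ with $\pi m_\Phi=s^{\le k}$.

By (7), $\partial_bG(b)|_S=P(b)\pi$ for $b\in\mathcal C$, where $P$ is continuous. By Theorem 2, $P(0)$ is injective. Choose $\kappa,\delta>0$ such that $\|P(0)u\|\ge2\kappa\|u\|$ for all $u$, and $\|P(b)-P(0)\|\le\kappa$ in operator norm when $\|b\|\le\delta$. Integration along a segment gives

$$\|G(b)-G(b')\|\ge\kappa\|\pi(b-b')\|\qquad(b,b'\in\mathcal C,\ \|b\|,\|b'\|\le\delta).\tag{8}$$

Put $\varepsilon=\min\{1,\delta/\beta\}$. Let $\lambda$ be finitely supported on $\mathcal B$, with $\|\lambda\|_1\le1$ and $\langle\lambda,m_\Psi^{\le k}\rangle=0$. Write $\lambda^\pm$ for its positive and negative parts.

Compare the tests that feed $v_j$ with weights $\varepsilon\lambda^+$ and $\varepsilon\lambda^-$. In $\Psi$, the two supplied vectors agree through round $k$. The outputs at $v_0$ therefore agree through round $k+j$, and the corresponding outputs of $\Phi$ differ by at most $2\eta$. By (8),

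$$\|\langle\lambda,s^{\le k}\rangle\|\le c_k\eta,\qquad c_k=2/(\kappa\varepsilon).$$

Let $f$ be a coordinate of $s^k$. On the kernel of $\lambda\mapsto\langle\lambda,m_\Psi^{\le k}\rangle$, the functional $\langle\cdot,f\rangle$ has norm at most $c_k\eta$ with respect to $\|\cdot\|_1$. By Hahn–Banach, it extends with the same bound to all finitely supported functions on $\mathcal B$. The extension is $\langle\cdot,e\rangle$ for a function $e$ with $|e|\le c_k\eta$.

The functional $\langle\cdot,f-e\rangle$ vanishes on that kernel. Hence $f-e$ is a linear combination of the coordinates of $m_\Psi^{\le k}$ on $\mathcal B$. Take $c=\max_kc_k$. ∎

### F Proof of Theorem 4

After normalizing rows, mean aggregation is (1) restricted to row-stochastic matrices. We repeat Sect. 4 with probability weights $\mu$, and require the spaces $M_k$, the space $V_0$ and all supporting subspaces to contain the constants. In particular, $V_0=\mathbb R1$. Equations (2) and (3) are unchanged. Only the two lemmas need adjustment.

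In Lemma 2, $\alpha$ annihilates $U$, which contains $1$, so $\alpha$ has total mass zero. Dividing every $\nu_i$ and $\nu_i+\alpha/q$ in Appx. B by $1+\delta|Q|$ makes them probability weights. The rest of that proof is unchanged.

In Lemma 1, unroll to depth $K$ as before. Replace a child of normalized weight $w$ by $\lceil qw\rceil$ copies, joined by unweighted undirected edges. Every node of depth less than $K$ then has degree $q+O(1)$. The copies of that child have a share tending to $w$ in its mean, and the parent has a share tending to $0$. By induction on $k$, the state $h^k$ at each depth $j\le K-k$ converges to its value in the directed tree. Hence agreement on unweighted undirected trees implies agreement on all inputs.

The proof of Theorem 1 now applies. The constant need not be sent, since its mean is always $1$. The inclusion $V_k\subseteq M_k(\Psi)$ gives the affine decoders. ∎

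### G Proof of Lemma 5

Choose a basis of $E$ of the form $e_i=m(X_i',A_i,v_i)-m(X_i,A_i,v_i)$, for $1\le i\le d$. Use it to identify $E$ with $\mathbb R^d$. The curves

$$\gamma_i(t)=m((1-t)X_i+tX_i',A_i,v_i)-m(X_i,A_i,v_i)$$

are continuous, lie in $E$, and run from $0$ to $e_i$.

Take $q$ copies of each graph. Given $t\in[0,q]^d$, put $\lfloor t_i\rfloor$ copies of graph $i$ at the end of its curve. If $t_i<q$, put one copy at parameter $t_i-\lfloor t_i\rfloor$ and the rest at the start. Up to a fixed vector, the sum of the messages is

$$g(t)=\sum_i\big(\lfloor t_i\rfloor e_i+\gamma_i(t_i-\lfloor t_i\rfloor)\big).$$

This map is continuous, and $\|g(t)-t\|\le B$ for a constant $B$ independent of $q$.

Take $q>2B$. For $u\in[B,q-B]^d$, the map $t\mapsto u+t-g(t)$ sends $[0,q]^d$ into itself. By Brouwer's theorem it has a fixed point, at which $g(t)=u$. ∎

### H Proof of Proposition 1

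We first show that $\Phi$ is feature-driven. Let $E_k$ be the projection of $E$ to the first $k$ blocks. Condition 1 gives $E_1=\mathbb R^W$.

Suppose that $E_k=\mathbb R^{kW}$ with $k<K$. Let a new root receive from the list of graphs in Lemma 5. As the features vary, its pair $(x,a^{\le k})$ covers an open set. By condition 2 and analyticity, $\partial\Theta^{k+1}/\partial a^k$ is invertible somewhere in that set. Varying $a^k$ there, with $x$ and $a^{<k}$ fixed, leaves $m^{\le k}$ unchanged and moves $m^{k+1}$ through an open set.

So $E_{k+1}$ contains $0\times\mathbb R^W$ and projects onto $E_k$. Thus $E_{k+1}=\mathbb R^{(k+1)W}$. By induction, $E=S=\mathbb R^{KW}$.

The set $\mathcal X\times\mathcal C$ now has nonempty interior in the full space. By analyticity, conditions 2 and 3 hold using only points of this set. In (6), take $t=K$ and $j=K-k$. The $k$-th block of the product is

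$$\frac{\partial\Gamma^K}{\partial a^K}(p_0)\,\frac{\partial\Theta^K}{\partial a^{K-1}}(p_1)\cdots\frac{\partial\Theta^{k+1}}{\partial a^k}(p_j).$$

Choose $p_1,\dots,p_j$ so that the last $j$ factors are invertible, and vary $p_0$. The rows then span $\mathbb R^W$. Hence $V_k\subseteq M_k(\Phi)$ projects onto the $k$-th block. Since $V_k$ contains $V_{k-1}$, induction gives $V_k=M_k(\Phi)$, of dimension $kW$. ∎
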